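# The Heegard–Berger Problem with Degraded Reconstruction Sets and Any Number of Decoders: Partially Ordered Side Information and Binary Sources

Claude

*Autonomous unpublished manuscript*

### Abstract

We study a Heegard–Berger problem with $K$ decoders and finite alphabets. Every decoder has its own side information and recovers a source $S_2$ losslessly, and the first decoder also reproduces a source $S_1$ within a given distortion. Benammar and Zaidi solved the case $K=2$ and left the case of many decoders open. We find the rate-distortion function for every $K$ in two situations.

In the first, the distortion measure is arbitrary, and the side informations that are not less-noisy comparable with that of the first decoder form a degraded chain. Both orders are taken conditionally on $S_2$. This condition is empty for $K=2$, where the result is the theorem of Benammar and Zaidi.

In the second, $S_1$ is binary and is recovered losslessly, and the side information is arbitrary. The optimal rate is then the largest of the two-decoder rates. The formula extends to positive distortion under an explicit condition.

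Examples show that the first formula can fail without the ordering and that the second can fail for ternary $S_1$. The first formula and the lossless binary formula also extend to a common reconstruction constraint.

## I. Introduction

Heegard and Berger [1] generalized the Wyner–Ziv problem [2] to an encoder that serves several decoders with different side information. They found the optimal rate when the side informations form a degraded chain. Without an ordering, the rate is known when all decoders recover the whole source [3], and in particular models such as Watanabe's product of two sources [4]. General bounds for any number of decoders are due to Timo, Chan and Grant [5] and to Unal and Wagner [6]. Timo, Oechtering and Wigger [7] replaced degradedness by a conditionally less-noisy order, for two and three decoders with suitable lossless demands.

Benammar and Zaidi [8] showed that two decoders need no ordering if their reconstruction sets are degraded, meaning that both recover $S_2$ losslessly and only Decoder 1 reproduces $S_1$. They later added private links to this two-decoder model [9]. Their optimal code lets Decoder 2 decode a part $U_0$ of the description of $S_1$, although it does not want $S_1$. In [8, Remark 3] they point to the extension to many decoders as a harder problem. The difficulty is that each further decoder has its own best choice of $U_0$, and one message must accommodate all of them.

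In this work we allow any number of decoders that want only $S_2$. Theorem 1 gives the rate-distortion function under a partial ordering of the side information. The description of $S_1$ is arranged in layers, and each decoder stops reading at its own layer. The theorem contains [8, Theorem 1] with no added hypothesis. It also solves the three-decoder problem whenever any one of the three pairs of side informations is degraded given $S_2$.

Theorem 2 removes the ordering altogether when $S_1$ is binary and is recovered losslessly, and gives a condition under which positive distortion is covered too. The best choices of $U_0$ for different decoders need not be nested here. We show that they can nevertheless be realized as stopping times of one martingale, so that every decoder is served as well as if it were alone with Decoder 1.

These results do not settle the problem in full. It remains open for unordered side information when $S_1$ has a general alphabet, and when $S_1$ is binary and the distortion is general.

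### A. Outline and Notation

Section II defines the model. Section III presents the main results, examples and special cases. Section IV adds a common reconstruction constraint. The theorems are proved in the appendices.

All alphabets are finite, logarithms are to base 2, and $h$ is the binary entropy function. We write $X=(S_1,S_2)$, $A^j=(A_1,\dots,A_j)$ and $A_{j+1}^K=(A_{j+1},\dots,A_K)$. The symbol of $Y_k$ at time $i$ is $Y_{k,i}$. A Markov chain is written $U-X-Y$.

## II. Problem Setup and Definitions

Let $(S_1,S_2,Y_1,\dots,Y_K)$, $K\ge2$, be a discrete memoryless source, and let $d_1:\mathcal S_1\times\hat{\mathcal S}_1\to\mathbb R_+$. Distortion levels are always assumed feasible, that is, attainable by a decoder that knows $X$.

*Definition 1:* An $(n,M)$ code consists of an encoder $W=f(X^n)\in\{1,\dots,M\}$ and $K$ decoders. Decoder $k$ estimates $S_2^n$ from $(W,Y_k^n)$. Decoder 1 also outputs a sequence $\hat S_1^n$. We denote by $P_e$ the probability that some estimate of $S_2^n$ is wrong. □

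*Definition 2:* A rate $R$ is $D_1$-achievable if, for every $\epsilon>0$ and all large $n$, there is a code with
$$\tfrac1n\log M\le R+\epsilon,\qquad P_e\le\epsilon,\qquad \tfrac1n\sum_{i=1}^n\mathbb E\,d_1(S_{1,i},\hat S_{1,i})\le D_1+\epsilon .$$
The least such rate is $R(D_1)$. The *lossless case* is that of Hamming distortion and $D_1=0$. □

By the union bound, $R(D_1)$ depends only on the marginals $P_{XY_k}$.

*Definition 3:* We write $Y_j\to Y_k$ ($Y_k$ is degraded from $Y_j$ given $S_2$) if, for some channel $\kappa$,
$$P(y_k|s_1,s_2)=\sum_{y_j}P(y_j|s_1,s_2)\,\kappa(y_k|y_j,s_2).$$
We write $Y_j\succeq Y_k$ ($Y_j$ is less noisy given $S_2$) if $I(U;Y_j|VS_2)\ge I(U;Y_k|VS_2)$ whenever $(U,V)-X-(Y_j,Y_k)$.

The side information is *partially ordered* if the $Y_k$ that satisfy neither $Y_1\succeq Y_k$ nor $Y_k\succeq Y_1$ are totally ordered by $\to$. □

The relation $\to$ implies $\succeq$. Neither relation restricts what the decoders know about $S_2$.

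## III. HB Problem with $K$ Decoders and One Distortion

### A. Main Results

*Theorem 1 (Partially ordered side information):* If the side information is partially ordered, then
$$R(D_1)=\min\ \max_{1\le k\le K}\ \min_{0\le j\le K}\Big\{H(S_2|Y_k)+I(A^j;S_1|S_2Y_k)+I(A_{j+1}^K;S_1|A^jS_2Y_1)\Big\}.\tag{1}$$
The outer minimum is over all $P_{A^K|X}$ such that

i) $A^K-X-(Y_1,\dots,Y_K)$;

ii) $\mathbb E\,d_1\big(S_1,\Phi(A^K,S_2,Y_1)\big)\le D_1$ for some function $\Phi$.

Each $A_j$ needs at most $|\mathcal X|+K+1$ values. For arbitrary side information, the right side of (1) is an upper bound on $R(D_1)$.

**Proof:** See Appendix A.

*Remark 1:* For $K=2$ the hypothesis always holds. With $A_1=U_0$ and $A_2=U_1$, formula (1) is that of [8, Theorem 1]. The choices $j=0$ and $j=2$ only move both layers into $U_1$ or into $U_0$.

For $K=3$ it suffices that $Y_2$ and $Y_3$ be comparable under $\to$, or that one of them be comparable with $Y_1$ under $\succeq$. For any $K$ it suffices that $Y_2,\dots,Y_K$ form a chain under $\to$, with $Y_1$ arbitrary. □

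Now let $\mathcal S_1=\{0,1\}$ and $p_s=\mathbb P(S_1=1|S_2=s)$. Let $h_{k,s}(x)$ be the conditional entropy of a $\mathrm{Ber}(x)$ input given the output of the channel $P_{Y_k|S_1,S_2=s}$. Define
$$\Delta_{k,s}=h_{k,s}-h_{1,s},\qquad \Gamma_k=\sum_sP_{S_2}(s)\,\bar\Delta_{k,s}(p_s),\tag{2}$$
where $\bar\Delta_{k,s}$ is the least concave majorant of $\Delta_{k,s}$ on $[0,1]$.

If $\bar\Delta_{k,s}(p_s)=\Delta_{k,s}(p_s)$, put $l_{k,s}=r_{k,s}=p_s$. Otherwise choose $l_{k,s}<p_s<r_{k,s}$ so that $\bar\Delta_{k,s}(p_s)$ lies on the chord of $\Delta_{k,s}$ over $[l_{k,s},r_{k,s}]$. Put $a_s=\min_kl_{k,s}$ and $b_s=\max_kr_{k,s}$.

Finally, let
$$\Theta(D_1)=\max H(S_1|US_2Y_1),\tag{3}$$
where the maximum is over $U-X-Y_1$ such that some function of $(U,S_2,Y_1)$ has distortion at most $D_1$. This is the Wyner–Ziv optimization for Decoder 1 alone, given $S_2$.

*Theorem 2 (Binary $S_1$, arbitrary side information):* Let $\mathcal S_1=\{0,1\}$. For every $K$ and all side information,
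$$R(D_1)\ \ge\ \max_{1\le k\le K}\big\{H(S_1S_2|Y_k)-\Gamma_k\big\}-\Theta(D_1).\tag{4}$$
Equality holds if some maximizer $U$ in (3) satisfies
$$\mathbb P(S_1=1|U=u,S_2=s)\notin(a_s,b_s)\quad\text{for all }(u,s)\text{ of positive probability}.\tag{5}$$
In the lossless case $U=S_1$ satisfies (5), so that always
$$R(0)=\max_{1\le k\le K}\big\{H(S_1S_2|Y_k)-\Gamma_k\big\}.\tag{6}$$

**Proof:** See Appendix B.

*Remark 2:* Applying (6) to Decoders 1 and $k$ alone shows that $R(0)$ is the largest of the $K-1$ two-decoder rates. Thus, for a binary $S_1$ recovered losslessly, the decoders that want only $S_2$ do not interfere with each other. □

### B. Discussion

The converses use the telescoping form of the Csiszár sum identity, as do [7, Lemma 1] and [8]. We apply it to all decoders with one fixed time direction, which makes the auxiliary variables of a degraded chain nested. Nair and El Gamal [10] use nested auxiliaries and indirect decoding in a similar way for three-receiver broadcast channels.

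The code uses random binning and simultaneous decoding, in the manner of [5], [6]. The new element in Theorem 2 is the choice of the variables that are binned. It is a discrete Skorokhod embedding, related to that of Chacon and Walsh [11]. Letting a common variable decide which receiver is served next recalls the randomized time division of Hajek and Pursley [12]. The use of concave envelopes follows Nair [13].

The quantity $\Gamma_k$ is also the optimal equivocation in secure lossless compression, with Decoder $k$ as the eavesdropper and $S_2$ public [14], [15]. For several eavesdroppers, [15, Corollary 5.3] states without proof a region with a single auxiliary variable. We do not use that statement. Example 1 shows that the corresponding single-auxiliary formula is false for our problem.

### C. Utility of the Layers

In the three examples below, $K=3$, recovery is lossless, and $S_2$ is a fair bit independent of $S_1$. For a prefix $V=(S_2,A^j)$, the term of Decoder $k$ in (1) then equals
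$$H(X|Y_k)-\delta_k(V),\qquad \delta_k(V)=H(X|VY_k)-H(X|VY_1).\tag{7}$$

*Example 1 (No fixed order of layers is optimal):* Let $S_1$ be a fair bit. Decoder 1 knows $S_2$ and sees $S_1$ through an erasure channel with erasure probability $2/3$. Decoder 2 sees a flag that is raised with probability $1/2$ when $S_1=1$, and never when $S_1=0$. Decoder 3 sees such a flag with the roles of $0$ and $1$ exchanged. Then $\Delta_3(x)=\Delta_2(1-x)$, and
$$\Delta_2(x)=\tfrac13h(x)-h(x/2)+x,\qquad \Delta_2''(x)=\frac{1-2x}{3x(1-x)(2-x)\ln2}.$$
So $\Delta_2$ is strictly convex on $(0,\frac12)$ and strictly concave on $(\frac12,1)$. The tangent through the origin touches it where $(1-r/2)^3=1-r$, that is, at $r=3-\sqrt5$. Its slope is $\frac23-\frac56\log\varphi$, with $\varphi=(1+\sqrt5)/2$. By (6),
$$R(0)=\tfrac{13}6-h(\tfrac14)+\tfrac5{12}\log\varphi\approx1.645 .$$

The right side of (1) is strictly larger. Its minimum is attained, and equality would force the posterior of $S_1$ to lie in $\{0,r\}$ given the prefix of Decoder 2, and in $\{1-r,1\}$ given that of Decoder 3. One prefix contains the other, so one posterior would be a conditional mean of the other. This is impossible, because the values $0$ and $1$ both occur with positive probability.

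The optimal code first moves the posterior to $r$ or to $1-r$. At $r$, Decoder 2 stops and Decoder 3 reads on. At $1-r$ their roles are reversed. □

*Example 2 (Theorem 1 can exceed every two-decoder rate):* Let $S_1=(B_1,B_2)$ be two independent fair bits, and let $B_3=B_1\oplus B_2$. Decoder 1 sees $(S_2,B_3)$. Decoder 2 sees $B_1$ with probability $1/3$ and $B_2$ otherwise, and knows which. Decoder 3 sees $(S_2,B_1)$ with probability $1/3$ and nothing otherwise. Then $Y_2\to Y_3$, and $H(X|Y_k)=1,\,2,\,7/3$ for $k=1,2,3$.

With $x_j=H(B_j|V)$ we have $\delta_2=x_3-\frac13x_1-\frac23x_2$ and $\delta_3=x_3-\frac13x_1$. Since $x_3\le\min\{1,x_1+x_2\}$,
$$3\delta_2\le\min\{1+x_1,\ 2-x_2\},\qquad 3\delta_3\le\min\{3-x_1,\ 2+x_2\}.$$
Separately, $\delta_2=2/3$ and $\delta_3=1$ are attained by revealing $B_2$ and $B_1$ respectively. Both two-decoder rates are therefore $4/3$.

For nested prefixes, in either order, the same inequalities give $\delta_2+\delta_3\le4/3$. Hence $R(0)\ge3/2$. Revealing $B_1$ or $B_2$ with equal probability gives $(\delta_2,\delta_3)=(\frac12,\frac56)$, so $R(0)=3/2$. □

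*Example 3 (Remark 2 fails for ternary $S_1$):* Let $S_1$ be uniform on $\{1,2,3\}$. Decoder $k$ sees $\mathbb 1\{S_1=k\}$, and Decoder 1 also knows $S_2$. For Decoders 1 and $k$ alone, the choice $A_1=Y_k$, $A_2=S_1$ attains the lower bound $H(S_2|Y_k)=1$.

Suppose that rate $1$ were achievable for all three. Fano's inequality gives
$$\log M\ge n+I(W;S_1^n|S_2^nY_k^n)-o(n)\quad(k=2,3),\qquad I(WS_2^n;S_1^n)\ge\tfrac23n-o(n).$$
Let $Q$ be a uniform time index and $U=(Q,W,S_2^n,S_1^{Q-1})$, and write $S_1$, $Y_k$ for the symbols at time $Q$. The chain rule yields $I(U;S_1|Y_k)\to0$ for $k=2,3$, and $I(U;S_1)\ge\frac23-o(1)$.

By Pinsker's inequality, the two vanishing terms make the three conditional laws of $U$ given $S_1$ merge in total variation. Since $S_1$ is ternary, this forces $I(U;S_1)\to0$, a contradiction. Hence $R(0)>1$. The obstruction is the absence of a common part in the sense of Gács and Körner [16]. □

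### D. Special Cases

*Corollary 1 (Erasures at Decoder 1):* Let $S_1$ be binary with Hamming distortion, and let $0<p_s<1$ for all $s$. Suppose that, given $S_2$, Decoder 1 sees $S_1$ through an erasure channel with erasure probability $e\in(0,1)$. Suppose that the channels $P_{Y_k|X}$, $k\ge2$, are strictly positive but otherwise arbitrary. Then $\gamma=\min_s\min\{a_s,1-b_s\}$ is positive, and
$$R(D_1)=R(0)-e\,h(D_1/e),\qquad 0\le D_1\le e\gamma .$$

**Proof:** For $k\ge2$, $\Delta_{k,s}$ is $(1-e)h$ minus a function with bounded derivative. Its slope is thus $+\infty$ at $0$ and $-\infty$ at $1$. The chords chosen after (2) lie above $\Delta_{k,s}$, so none of them ends at $0$ or $1$. Hence $\gamma>0$.

Next, $H(S_1|US_2Y_1)=eH(S_1|US_2)\le e\,h(D_1/e)$ by Fano's inequality. A variable $U$ with posteriors $D_1/e$ and $1-D_1/e$ attains this bound and satisfies (5). □

*Corollary 2 (Strings of bits):* Let $S_1=(B_1,\dots,B_L)$, where the bits are independent given $S_2$. Let $Y_k=(Y_k^{(1)},\dots,Y_k^{(L)})$, where $Y_k^{(\ell)}$ is the output of a separate, arbitrary channel with input $(B_\ell,S_2)$. Let $\Gamma_k^{(\ell)}$ be (2) for the $\ell$th bit. In the lossless case,
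$$R(0)=\max_k\Big\{H(S_1S_2|Y_k)-\sum_{\ell=1}^L\Gamma_k^{(\ell)}\Big\}.$$

**Proof:** For the converse, use Lemma 1 and (11) below, where $H(X|UY_1)\to0$ by Fano's inequality. Applying the telescoping step (14) across the $L$ bits splits the bracket in (11) into $L$ terms. The $\ell$th is at most $\Gamma_k^{(\ell)}$, as in (17).

For achievability, build the tree of Appendix B independently for each bit, and attach the $L$ trees to the common root $S_2$. The bits and their observations are independent given $S_2$, so the contributions of the trees to (15) add. □

## IV. HB Problem with $K$ Decoders and Common Reconstruction

We now add a common reconstruction constraint in the sense of Steinberg [17]. The encoder computes from $X^n$ a sequence $\hat S_0^n$ whose average distortion under a measure $d_0(x,\hat s_0)$ is at most $D_0+\epsilon$. Every decoder must recover $(S_2^n,\hat S_0^n)$, with error probability at most $\epsilon$. Decoder 1 still reproduces $S_1^n$. Let $R(D_0,D_1)$ be the optimal rate, and write $T=(S_2,\hat S_0)$.

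*Theorem 3 (Common reconstruction):*

i) If the side information is partially ordered, then
$$R(D_0,D_1)=\min\ \max_k\ \min_{0\le j\le K}\Big\{I(TA^j;X|Y_k)+I(A_{j+1}^K;X|TA^jY_1)\Big\}.\tag{8}$$
The outer minimum is over $(\hat S_0,A^K)-X-(Y_1,\dots,Y_K)$ such that $\mathbb E\,d_0(X,\hat S_0)\le D_0$ and some function of $(T,A^K,Y_1)$ has $d_1$-distortion at most $D_1$. The alphabet bounds are those of Theorem 1.

ii) If $S_1$ is binary and is recovered losslessly, then for arbitrary side information
$$R(D_0,0)=\min_{P_{\hat S_0|X}:\ \mathbb Ed_0\le D_0}\ \max_k\Big\{H(X|Y_k)-\sum_tP_T(t)\,\bar\Delta_{k,s(t)}(p_t)\Big\},\tag{9}$$
where $s(t)$ is the $S_2$-component of $t$ and $p_t=\mathbb P(S_1=1|T=t)$.

**Proof:** Part i) is proved in Appendix A and part ii) in Appendix B.

*Remark 3:* For $K=2$ and constant $S_2$, with our $S_1$ standing for the source pair of [8], part i) is the formula of [8, Theorem 3]. For constant $\hat S_0$, parts i) and ii) reduce to (1) and (6). □

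## Appendix A
## Proof of Theorem 1 and Theorem 3 i)

By Remark 3, it suffices to work in the model of Section IV. If $U-X-(Y_1,\dots,Y_K)$ and $V$ is a function of $U$, define
$$\rho_k(V,U)=I(V;X|Y_k)+I(U;X|VY_1).\tag{10}$$
Two equivalent forms are
$$\rho_k(V,U)=H(X|Y_k)-\big[H(X|VY_k)-H(X|VY_1)\big]-H(X|UY_1),\tag{11}$$
$$\rho_k(V,U)=I(U;X|Y_1)+I(V;Y_1)-I(V;Y_k).\tag{12}$$

### A. Proof of converse

*Lemma 1:* Let $R$ be achievable, let $\epsilon>0$, and let the side information be arbitrary. There are variables $T=(S_2,\hat S_0)$, $V_1,\dots,V_K$ and $U$ with the following properties.

a) $U-X-(Y_1,\dots,Y_K)$, each $V_k$ is a function of $U$, and $T$ is a function of each $V_k$.

b) $\mathbb E\,d_0(X,\hat S_0)\le D_0+\epsilon$, and some function of $(U,Y_1)$ has $d_1$-distortion at most $D_1+\epsilon$.

c) $\rho_k(V_k,U)\le R+\epsilon$ for every $k$.

Moreover, given a chain $Y_{k_1}\to\dots\to Y_{k_q}$ with all $k_j\ge2$, each $V_{k_{j+1}}$ can be made a function of $V_{k_j}$.

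**Proof:** Only the marginals $P_{XY_k}$ matter. We may therefore generate $Y_{k_{j+1}}$ from $(Y_{k_j},S_2)$ with fresh noise, and generate $Y_{k_1}$ and the side informations outside the chain independently given $X$.

Take a sequence of good codes and put $J=(W,T^n)$, which is a function of $X^n$. By Fano's inequality,
$$\log M\ge H(J|Y_k^n)-o(n)=nH(X|Y_k)-H(X^n|JY_k^n)-o(n).\tag{13}$$
Define
$$V_{k,i}=(J,\,Y_1^{i-1},\,Y_{k,i+1}^n),\qquad U_i=(J,\,Y_1^{i-1},\,X_{i+1}^n,\,Y_{1,i+1}^n,\dots,Y_{K,i+1}^n).$$

In $H(X^n|JY_k^n)$, replace $Y_{k,i}$ by $Y_{1,i}$ for $i=1,\dots,n$ in turn. This gives
$$\begin{aligned}H(X^n|JY_k^n)-H(X^n|JY_1^n)&=\sum_i\big[H(X^n|V_{k,i}Y_{k,i})-H(X^n|V_{k,i}Y_{1,i})\big]\\&=\sum_i\big[H(X_i|V_{k,i}Y_{k,i})-H(X_i|V_{k,i}Y_{1,i})\big].\end{aligned}\tag{14}$$
The second line holds because $(X^n,V_{k,i})-X_i-(Y_{1,i},Y_{k,i})$. The remaining conditional entropy of $X^n$ given $X_i$ is then the same in both terms, and cancels.

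We also have
$$H(X^n|JY_1^n)=\sum_iH(X_i|JY_1^nX_{i+1}^n)=\sum_iH(X_i|U_iY_{1,i}).$$
Indeed, given $(X_{i+1}^n,Y_{1,i+1}^n)$, the other side informations after time $i$ are independent of $(X^i,Y_1^i,J)$.

Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put $U=(Q,U_Q)$, $V_k=(Q,V_{k,Q})$ and $T=T_Q$, and identify $(X,Y_1,\dots,Y_K)$ with the symbols at time $Q$. Property a) follows from memorylessness. Property b) holds because $(U,Y_1)$ determines $(Q,W,Y_1^n)$. Substituting the last two displays in (13) and comparing with (11) gives c) for large $n$.

Finally, append to $V_{k_j}$ the sequences $Y_{k_{j'},Q+1}^n$ for all $j'>j$. They are generated by fresh noise from $Y_{k_j,Q+1}^n$ and $S_2^n$, both of which $V_{k_j}$ already contains. So (11) is unchanged. The enlarged variables are nested and are still functions of $U$. □

Now let the side information be partially ordered, and apply Lemma 1 to the chain $k_1,\dots,k_q$ of Definition 3. Note that $q\le K-1$. Put $A_j=V_{k_{q+1-j}}$ for $j\le q$, and $A_j=U$ for $j>q$. We exhibit for each decoder an index $j$ at which its term in (8) is at most $R+\epsilon$.

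- For a decoder in the chain, $V_k$ is equivalent to a prefix $(T,A^j)$, and c) applies.
- If $Y_1\succeq Y_k$, which includes $k=1$, take $j=0$. By (12),
$$\rho_k(V_k,U)-\rho_k(T,U)=I(V_k;Y_1|T)-I(V_k;Y_k|T)\ge0 .$$
- If $Y_k\succeq Y_1$, take $j=K$. By (12),
$$\rho_k(V_k,U)-\rho_k(U,U)=I(U;Y_k|V_k)-I(U;Y_1|V_k)\ge0 .$$

It remains to bound the alphabets. Fix these indices and the reconstruction function, and treat $j=1,\dots,K$ in turn. For each value of $(T,A^{j-1})$, vary the conditional law of $A_j$, keeping the law of $(X,A_{j+1}^K)$ given $(T,A^j)$ fixed.

We must preserve the conditional law of $X$, the $K$ expressions (11), and the $d_1$-distortion. Once the law of $(X,T,A^{j-1})$ is preserved, so are the $d_0$-distortion and the entropies conditioned on shorter prefixes. All the other terms are linear in the law of $A_j$. There are thus $|\mathcal X|+K$ linear constraints, and Carathéodory's theorem leaves at most $|\mathcal X|+K+1$ values, which we relabel.

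The test channels now range over a compact set, and there are finitely many reconstruction functions. Letting $\epsilon\to0$ along a convergent subsequence proves the converse. The same argument shows that the minimum is attained. □

### B. Proof of achievability

We prove a statement for trees, which Appendix B also needs. Consider a finite rooted tree with root $0$ and a variable $A_v$ at each node, with $A_0=T$. Let $A_{\uparrow v}$ collect the variables at the strict ancestors of $v$. Assume that the $A_v$ are independent of the side information given $X$, with conditional law $\prod_vP(a_v|x,a_{\uparrow v})$. Put
$$c_k(v)=I(A_v;X|A_{\uparrow v}Y_k).$$

*Lemma 2:* Suppose that $\mathbb E\,d_0(X,\hat S_0)\le D_0$, and that some function of $Y_1$ and all the $A_v$ has $d_1$-distortion at most $D_1$. For each $k$, let $\mathcal I_k$ be a set of nodes that contains the root and all ancestors of its members. Then the rate
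$$R^*=\max_k\Big\{\sum_{v\in\mathcal I_k}c_k(v)+\sum_{v\notin\mathcal I_k}c_1(v)\Big\}\tag{15}$$
is achievable.

**Proof:** We use the conditional strong functional representation lemma of Li and El Gamal [18, Theorem 1 and (2)]. It states that, for finite-valued $(X,A,C)$, one can write $A=g(X,C,Z)$ with $Z$ finite-valued and independent of $(X,C)$, in such a way that
$$H(A|CZ)\le I(A;X|C)+\log\big(I(A;X|C)+1\big)+4 .$$

*Codebook generation:* Let boldface denote blocks of $m$ symbols. Starting from the root, use this representation to write $\mathbf A_v=g_v(\mathbf X,\mathbf A_{\uparrow v},Z_v)$. The $Z_v$ are independent of each other and of the sources and side information. Let $Z=(Z_v)_v$. The resulting symbols are i.i.d. with the prescribed joint law.

Since $Z_v$ is independent of $(\mathbf A_{\uparrow v},\mathbf Y_k)$, we have $I(\mathbf A_v;\mathbf Y_k|\mathbf A_{\uparrow v}Z_v)\ge I(\mathbf A_v;\mathbf Y_k|\mathbf A_{\uparrow v})$. Fix $\delta>0$. For $m$ large enough, and for all $v$ and $k$,
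$$\begin{aligned}H(\mathbf A_v|\mathbf A_{\uparrow v}Z\mathbf Y_k)&\le H(\mathbf A_v|\mathbf A_{\uparrow v}Z_v)-I(\mathbf A_v;\mathbf Y_k|\mathbf A_{\uparrow v})\\&\le m\,c_k(v)+O(\log m)<m\,(c_k(v)+\delta).\end{aligned}\tag{16}$$

Use $N$ independent blocks, so that $n=mN$, and reveal $Z^N$ to all terminals. With $\nu$ the number of nodes, set
$$R_v=c_1(v)+2\delta\quad(v\ne0),\qquad R_0=R^*-\sum_{v\neq0}c_1(v)+2\nu\delta .$$
The total rate is at most $R^*+4\nu\delta$. The term $k=1$ of (15) shows that $R_0\ge c_1(0)+2\delta$. For each $v$, assign to every pair $(a_0^n,a_v^n)$ an independent uniform bin index in $\{1,\dots,\lceil2^{nR_v}\rceil\}$. All these assignments are mutually independent.

*Encoding:* The encoder computes all the $A_v^n$ and sends the bin index of $(A_0^n,A_v^n)$ for every $v$.

*Decoding:* Decoder 1 recovers the $A_v^n$ one at a time, ancestors first. Each step is Slepian–Wolf decoding over $N$ i.i.d. blocks. It succeeds with probability tending to one by (16), since $R_v\ge c_1(v)+2\delta$.

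Decoder $k\ge2$ lists the tuples $(a_v^n)_{v\in\mathcal I_k}$ whose conditional probability given $(Z^N,Y_k^n)$ is at least $2^{-n\lambda_k}$, where
$$\lambda_k=\sum_{v\in\mathcal I_k}c_k(v)+\nu\delta .$$
The list has at most $2^{n\lambda_k}$ members. By (16), the chain rule and the law of large numbers, it contains the true tuple with probability tending to one. The decoder outputs the root sequence of any listed tuple that matches all the bin indices in $\mathcal I_k$.

If a tuple has a wrong root, each of its pairs $(a_0^n,a_v^n)$ differs from the true pair. It therefore matches with probability at most $2^{-n\sum_{v\in\mathcal I_k}R_v}$. By (15),
$$\sum_{v\in\mathcal I_k}R_v\ \ge\ R^*-\sum_{v\notin\mathcal I_k}c_1(v)+2\nu\delta\ \ge\ \lambda_k+\nu\delta .$$
So the error probability of Decoder $k$ tends to zero.

By the law of large numbers, both empirical distortions are within $\delta$ of their means with probability tending to one. Fix a realization of $Z^N$ and of the bins for which the probability of a decoding error or an excess distortion is small. The code is then deterministic, and $A_0^n=T^n$ is a function of $X^n$. If $m$ does not divide $n$, the remaining symbols are sent uncoded at negligible cost. Letting $\delta\to0$ proves the lemma. □

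To obtain (8), take the path $0,1,\dots,K$ as the tree. Let $\mathcal I_k=\{0,\dots,j\}$, where $j$ is the minimizing index of Decoder $k$. By the chain rule, (15) is the expression in (8). No ordering of the side information was used. □

## Appendix B
## Proof of Theorem 2 and Theorem 3 ii)

### A. Proof of converse

Take the variables of Lemma 1 and put $\zeta_k=\mathbb P(S_1=1|V_k)$. The variable $V_k$ determines $T$, and $\mathbb E[\zeta_k|T]=p_T$. By Jensen's inequality,
$$H(X|V_kY_k)-H(X|V_kY_1)=\mathbb E\,\Delta_{k,S_2}(\zeta_k)\le\sum_tP_T(t)\,\bar\Delta_{k,s(t)}(p_t).\tag{17}$$

For Theorem 2 we have $T=S_2$, so the right side is $\Gamma_k$. Also $H(X|UY_1)\le\Theta(D_1+\epsilon)$. The function $\Theta$ is right-continuous, by Carathéodory's theorem and compactness. Hence (11) and property c) give (4).

For Theorem 3 ii), $H(X|UY_1)\to0$ as $\epsilon\to0$ by Fano's inequality. The right side of (17) is continuous in $P_{\hat S_0|X}$, so compactness gives the converse of (9). □

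### B. Proof of achievability

For Theorem 2, let $T=S_2$. Let $\mu_t$ be the conditional law, given $T=t$, of the posterior $\mathbb P(S_1=1|U,S_2)$, where $U$ is a maximizer satisfying (5).

For Theorem 3 ii), fix an admissible $P_{\hat S_0|X}$ and let $\mu_t=\mathrm{Ber}(p_t)$. In this case choose the chords for $\Delta_{k,s(t)}$ at the point $p_t$.

In both cases, fix $t$ and drop it from the notation. We have intervals $[l_k,r_k]$ containing $p$, with $a=\min_kl_k$ and $b=\max_kr_k$. The law $\mu$ has finite support, mean $p$, and no mass in $(a,b)$.

*The martingale:* Put $\xi_0=p$. If $a=b$, draw $\xi_1$ from $\mu$ and stop. Otherwise $a<p<b$, and $\mu$ charges both $[0,a]$ and $[b,1]$. Let $\alpha\le a$ and $\beta\ge b$ be its conditional means on these two sets, and let
$$\Lambda=\{\alpha,\beta,p\}\cup\{l_k,r_k:1\le k\le K\}.$$

Suppose that $\xi_0,\dots,\xi_j$ have been drawn and that none of them equals $\alpha$ or $\beta$. Let $x^-$ be the largest point of $\Lambda$ below all of them, and $x^+$ the smallest point of $\Lambda$ above all of them. Set
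$$\xi_{j+1}=\begin{cases}x^+&\text{with probability }(\xi_j-x^-)/(x^+-x^-),\\x^-&\text{otherwise.}\end{cases}$$
Each step visits a new point of $\Lambda$, so the walk reaches $\alpha$ or $\beta$ in fewer than $|\Lambda|$ steps. It then makes one last step. From $\alpha$ this step is drawn from $\mu$ conditioned on $[0,a]$, and from $\beta$ it is drawn from $\mu$ conditioned on $[b,1]$.

The process is a martingale. It reaches $\beta$ with probability $(p-\alpha)/(\beta-\alpha)=\mu([b,1])$, so its final value $\xi_*$ has law $\mu$. Given the whole path, draw $S_1\sim\mathrm{Ber}(\xi_*)$. Then
$$\mathbb P(S_1=1\mid T=t,\xi_0,\dots,\xi_j)=\xi_j .\tag{18}$$
In particular $(X,T)$ has the correct law. The side information is drawn from $X$.

Let $\tau_k$ be the first time at which the walk is outside the open interval $(l_k,r_k)$. If $l_k=r_k$, then $\tau_k=0$. Otherwise $\xi_{\tau_k}\in\{l_k,r_k\}$, because the range of the walk grows by one adjacent point of $\Lambda$ at a time. Since $\mathbb E\,\xi_{\tau_k}=p$, the choice of the chords gives
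$$\mathbb E\,\Delta_k(\xi_{\tau_k})=\bar\Delta_k(p)\qquad\text{for all }k\text{ simultaneously}.\tag{19}$$

*The tree:* The root carries $T$. The other nodes are the unfinished histories $v=(t,x_0,\dots,x_j)$ of positive probability. The parent of a history is obtained by deleting its last entry, and the parent of $(t,x_0)$ is the root. Let $\mathcal E_v$ be the event that $T=t$ and that the walk begins with $x_0,\dots,x_j$. Put $A_v=\xi_{j+1}$ on $\mathcal E_v$, and let $A_v$ be a fixed blank symbol elsewhere.

The variables $A_{\uparrow v}$ determine whether $\mathcal E_v$ occurs, and they are constant on $\mathcal E_v$. The conditional law given $X$ therefore factors as Lemma 2 requires. By (18),
$$c_k(v)=\mathbb P(\mathcal E_v)\Big(h_{k,s(t)}(x_j)-\mathbb E\big[h_{k,s(t)}(\xi_{j+1})\,\big|\,\mathcal E_v\big]\Big).$$

Let $\mathcal I_k$ consist of the root and of the histories all of whose entries $x_0,\dots,x_j$ lie in the interval $(l_k,r_k)$ belonging to $t$. These are the steps taken before time $\tau_k$. Summing along the path gives
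$$\sum_{v\in\mathcal I_k}c_k(v)=I(T;X|Y_k)+H(X|TY_k)-\mathbb E\,h_{k,S_2}(\xi_{\tau_k}),$$
$$\sum_{v\notin\mathcal I_k}c_1(v)=\mathbb E\,h_{1,S_2}(\xi_{\tau_k})-\mathbb E\,h_{1,S_2}(\xi_*).$$
By (19), the $k$th term of (15) equals
$$H(X|Y_k)-\sum_tP_T(t)\,\bar\Delta_{k,s(t)}(p_t)-\mathbb E\,h_{1,S_2}(\xi_*).\tag{20}$$

For Theorem 2, the triple $(X,Y_1,\xi_*)$ has the same law as $(X,Y_1,\mathbb P(S_1=1|U,S_2))$. The last term of (20) is therefore $H(S_1|US_2Y_1)=\Theta(D_1)$. The best estimate of $S_1$ from $(U,S_2,Y_1)$ depends on $U$ only through its posterior, so the distortion constraint is met. Lemma 2 gives equality in (4).

For Theorem 3 ii), $\xi_*=S_1$ and the last term of (20) vanishes. Lemma 2 gives (9). □
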